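# Hereditary Stability and Learning in Quantum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which states of a quantum game are stable and attracting under the dynamics of "follow the quantum regularized leader" (FTQL). The folk theorem of Lotidis, Mertikopoulos and Bambos gives a necessary condition (purity) and a sufficient one (variational stability). We replace them with an equivalence, valid for *every* quantum game and *every* steep regularizer. A state is consistently asymptotically stable if and only if it is a strict equilibrium that is asymptotically stable under the best-response dynamics, uniformly over all subgames containing it. In almost every game, this amounts to one spectral inequality $\Lambda<1$, whereas variational stability forces $\Lambda\le 1/2$. For $\Lambda<1$ we also find the exact exponent of convergence, which is polynomial and independent of the regularizer. Finally, in contrast to finite games, strict equilibria can be unstable, and deciding their stability is coNP-hard.

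## 1. Introduction

In a quantum game, each player prepares a quantum state, and rewards are determined by a joint measurement. Such games serve as models for adversarial quantum learning and for multi-agent problems with semidefinite constraints. The standard way to learn in them is to play a regularized best response to one's accumulated payoffs, as in the matrix multiplicative weights method [1, 8].

For finite games, the local behavior of regularized learning is settled by the "folk theorem" of evolutionary game theory: the asymptotically stable states are exactly the strict Nash equilibria [5–7]. Lotidis, Mertikopoulos and Bambos [1] gave a quantum counterpart for their FTQL dynamics, but without the equivalence. They show that stable attractors are pure, and they give variational stability as a sufficient condition. This leaves two questions:

<p align="center"><i>Exactly which quantum equilibria are stable attractors of regularized learning?<br>Does the regularizer affect which ones they are, or how fast they are reached?</i></p>

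**Our contributions.** We answer the first question for all quantum games (Theorem 1). The answer is a property that we call *hereditary stability*: the equilibrium must be strict, and it must remain a stable attractor of the best-response dynamics when the players are confined to arbitrary subspaces containing their equilibrium states. This property does not involve the regularizer. We then reduce it, for almost every game, to a spectral inequality (Theorem 2), and we derive sharp convergence exponents (Theorem 3). As a consequence, variational stability is not necessary and strictness is not sufficient.

To our knowledge, variational stability has remained the general convergence criterion for these dynamics, including in the follow-up papers [2, 3]. The robustness criterion of [4] requires the payoff gradient to lie in the interior of the normal cone, which the curvature of the quantum state space rules out. Other work treats zero-sum games [8], common-interest games [9], polynomial lower bounds for optimistic methods in particular zero-sum games [10], and impossibility results for uncoupled learning [11].

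Two older ideas are behind our approach. Hofbauer, Sorin and Viossat [13] showed that time averages of the replicator dynamics are perturbed solutions of the best-response dynamics of Gilboa and Matsui [12]; see [6] for general regularizers. Requiring stability of all subsystems goes back to Hicks [14], and Metzler [15] tied this requirement to unequal speeds of adjustment. The new point is that a *single* FTQL orbit follows the best-response dynamics of a whole chain of subgames, one after another. The main work lies in controlling the transitions between them without any hyperbolicity, and in proving the converse.

## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm. For tuples of Hermitian matrices, $\langle Y,X\rangle=\sum_i\operatorname{tr}[Y_iX_i]$. The orthogonal projector onto a subspace $S$ is $\Pi_S$, and $Y|_S$ is the compression $\Pi_SY\Pi_S$, viewed as an operator on $S$. The *gap* of a Hermitian operator is the difference $\lambda_1-\lambda_2$ of its two largest eigenvalues, taken to be $+\infty$ in dimension one. Operations on tuples are carried out player by player.

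**Quantum games.** Player $i\in\{1,\dots,N\}$ has a Hilbert space $\mathcal H_i=\mathbb C^{d_i}$, where $N,d_i\ge2$, and chooses a density matrix in $\mathcal X_i=\{X_i\succeq0:\operatorname{tr}X_i=1\}$. Payoffs on $\mathcal X=\prod_i\mathcal X_i$ are
$$u_i(X)=\operatorname{tr}[U_i\,(X_1\otimes\dots\otimes X_N)]=\operatorname{tr}[V_i(X)X_i].$$
Here $U_i$ is Hermitian, and the Hermitian matrix $V_i(X)$ is multilinear in the opponents' states and independent of $X_i$. "Almost every game" refers to Lebesgue measure on the tuples $(U_i)$.

**Strict equilibria.** A state $X^*$ is *pure* if $X_i^*=\mathbf e_i\mathbf e_i^\dagger$ for unit vectors $\mathbf e_i$. It is a *Nash equilibrium* if each $X_i^*$ is a best response to $X^*_{-i}$, and a *strict* one if these best responses are unique. Put $V^*=V(X^*)$. Then $X^*$ is a strict equilibrium exactly when it is pure and $\mathbf e_i$ spans the top eigenspace of $V_i^*$ for every $i$. In this case, $v_i$ denotes the top eigenvalue of $V_i^*$, and $\gamma>0$ denotes the smallest gap among the $V_i^*$.

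**Subgames.** A *subgame* is a tuple $S=(S_i)$ of nonzero complex subspaces $S_i\subseteq\mathcal H_i$. The full game is $S=\mathcal H$. The *support* of $X$ is the tuple of ranges of the $X_i$, and $\mathcal X_S$ is the set of states whose support is contained in $S$. Given a pure state $X^*$, we let
$$\mathfrak S=\{S:\mathbf e_i\in S_i\text{ for all }i\}.$$
This set is compact when subspaces are identified with their projectors.

## 3. Learning dynamics

**Regularized learning.** As in the folk theorem of [1], the regularizer is $h(X)=\sum_i\operatorname{tr}\theta_i(X_i)$. Each $\theta_i$ is continuous on $[0,1]$ and $C^2$ on $(0,1]$, with $\inf\theta_i''>0$, and it is *steep*: $\theta_i'(0^+)=-\infty$. For a subgame $S$, let
$$Q^S(Y)=\operatorname*{arg\,max}_{X\in\mathcal X_S}\{\langle Y,X\rangle-h(X)\}.$$
This map is Lipschitz. The state $X=Q^S(Y)$ has support exactly $S$, and it is characterized by
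$$\theta_i'(X_i|_{S_i})=Y_i|_{S_i}-c_iI\quad\text{for some }c_i\in\mathbb R.\tag{1}$$
The orbit of an initial state $X(0)$ with support $S$ is obtained by solving
$$\dot Y=V(X),\qquad X=Q^S(Y),\tag{FTQL}$$
from any $Y(0)$ with $Q^S(Y(0))=X(0)$. This is the support-preserving flow on $\mathcal X$ studied in [1]. In particular, a player who starts at a pure state never moves. The choice $\theta_i(x)=x\log x$ gives matrix multiplicative weights.

**Best-response dynamics.** Let $\operatorname{br}^S(Z)$ be the tuple of top eigenprojectors of the $Z_i|_{S_i}$, defined whenever their gaps are positive. This is the exact best response in $S$ to the payoff matrices $Z$. In payoff space, the best-response dynamics of the subgame are
$$Z'=F_S(Z):=V(\operatorname{br}^S(Z))-Z.\tag{BR$_S$}$$
If $X^*$ is a strict equilibrium and $S\in\mathfrak S$, then $F_S$ vanishes at $V^*$ and is smooth on the ball $\mathcal B=\{Z:\|Z-V^*\|\le\gamma/4\}$ (see Appendix A). We only use (BR$_S$) on this ball.

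## 4. Stability and the folk theorem

**Notions of stability.** A state $X^*$ is *stable* if orbits that start sufficiently close to it remain in any prescribed neighborhood for all $t\ge0$. An initial state is *consistent* with $X^*$ if its support contains that of $X^*$. Following [1], $X^*$ is *consistently asymptotically stable* if it is stable and attracts all consistent initial states in some neighborhood.

**What is known.** Theorem 2 of [1] states that Nash equilibria are stationary, and that stable states and limits of full-rank orbits are Nash equilibria. Its last two parts read
$$\text{(VS)}\ \Longrightarrow\ \text{consistently asymptotically stable}\ \Longrightarrow\ \text{pure},\tag{2}$$
where variational stability is the condition
$$\langle V(X),X-X^*\rangle<0\quad\text{for all }X\ne X^*\text{ near }X^*.\tag{VS}$$

*Remark.* The proof of the first implication in [1] uses the claim that the Fenchel coupling vanishes along every sequence of states converging to $X^*$ [1, Prop. A.2]. This fails on non-polyhedral domains, as shown by Pauwels [16]. For example, take a qubit state $X_n$ with smaller eigenvalue $e^{-n^3}$ and top eigenvector at angle $1/n$ from $\mathbf e$. Then $X_n\to\mathbf e\mathbf e^\dagger$, but the entropic coupling is at least $n^3\sin^2(1/n)\to\infty$. We do not use that implication, and Theorem 2 below supplies a proof of it. ◊

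**An exact folk theorem.** The condition that closes the gap in (2) is the following.

**Definition 1.** A state $X^*$ is *hereditarily stable* if:

1. it is a strict equilibrium;
2. $V^*$ is Lyapunov stable under (BR$_S$) for every $S\in\mathfrak S$;
3. some neighborhood of $V^*$, independent of $S$, is attracted to $V^*$ under (BR$_S$) for every $S\in\mathfrak S$.

**Theorem 1.** *In every quantum game, and for all steep regularizers, a state is consistently asymptotically stable under* (FTQL) *if and only if it is hereditarily stable.*

No genericity or nondegeneracy is assumed. Since Definition 1 does not mention $h$, all steep FTQL dynamics have the same consistently asymptotically stable states. The theorem also shows where the quantum and classical cases part ways. Near a strict equilibrium of a finite game, best responses are constant, so the analogues of conditions 2 and 3 hold automatically. In a quantum game, best responses rotate with the opponents' states, and this feedback can be destabilizing.

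**Proof sketch.** Near a pure state, the initial score can be written as $-H$, where $H\succeq0$ has large positive eigenvalues, possibly of very different sizes. If $Z$ is the average payoff up to time $t$, then $X(t)$ is close to the top eigenprojector of $Z-H/t$. An eigenvector of $H$ is effectively unavailable while its eigenvalue is much larger than $t$, and effectively unpenalized once its eigenvalue is much smaller than $t$. In the time variable $s=\log t$, the path $Z$ therefore follows (BR$_T$) along an increasing chain of at most $\sum_i d_i$ subgames $T$. We show that each such epoch keeps small deviations small, however long it lasts.

For the converse, we show that every best-response orbit near $V^*$ is shadowed, with exponentially small error, by a rescaled FTQL orbit. The full proof is in Appendices A–C.

## 5. A spectral test and the speed of convergence

**The stability index.** Let $X^*$ be a strict equilibrium. For $z\in\bigoplus_i\mathbf e_i^\perp$, put $\hat z_i=z_i\mathbf e_i^\dagger+\mathbf e_iz_i^\dagger$ and define
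$$(Gz)_i=(v_iI-V_i^*)z_i,\qquad (Bz)_i=(I-X_i^*)\,DV_i(X^*)[\hat z]\,\mathbf e_i.$$
The positive-definite operator $G$ measures the cost of a small rotation of one's own state. The real-linear operator $B$ measures the incentive to rotate that is created by the opponents' rotations.

For $S\in\mathfrak S$, let $E=\bigoplus_i(S_i\cap\mathbf e_i^\perp)$ and define the real-linear map
$$J_S=(G|_E)^{-1}\Pi_EB:E\to E.$$
Let $\alpha_S$ be the largest real part of an eigenvalue of $J_S$, with $\alpha_S=0$ if $E=\{0\}$. The diagonal blocks of $J_S$ vanish, so its trace is zero and $\alpha_S\ge0$. The *stability index* of $X^*$ is
$$\Lambda=\max_{S\in\mathfrak S}\alpha_S.$$

**Theorem 2.** *Under* (FTQL) *with steep regularizers:*

1. *A strict equilibrium is consistently asymptotically stable if $\Lambda<1$, and it is not stable if $\Lambda>1$.*
2. *The maximum defining $\Lambda$ is attained at a subgame with $\dim S_i\le3$ for all $i$.*
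3. *A state satisfying* (VS) *is a strict equilibrium with $\Lambda\le1/2$.*
4. *In almost every game, the following are equivalent for every state: (a) it is consistently asymptotically stable; (b) it is pure and stable; (c) it is a strict equilibrium with $\Lambda<1$.*

**Example 1 (Qubit networks).** Give each player one qubit. With $\sigma_x,\sigma_y,\sigma_z$ the Pauli matrices, let $p_i=\operatorname{tr}[\sigma_xX_i]$ and $q_i=\operatorname{tr}[\sigma_zX_i]$. For a real matrix $M$ with zero diagonal, consider
$$u_i=q_i+\sum\nolimits_jM_{ij}\,p_ip_j.\tag{3}$$
The state with all $q_i=1$ is a strict equilibrium, with $Gz=2z$ and $Bz=2M\operatorname{Re}z$. A subgame in $\mathfrak S$ freezes some players and leaves the others unrestricted. Hence $\Lambda$ is the largest real part of an eigenvalue of a principal submatrix of $M$.

For two players with $M_{12}=M_{21}=m\ge0$, we get $\Lambda=m$. If $m>1$, the equilibrium is strict but unstable. If $1/2<m<1$, it is consistently asymptotically stable but violates (VS). Both conclusions persist on open sets of games: $1$ is not an eigenvalue of $J_{\mathcal H}$, so the equilibrium persists by the implicit function theorem, and $\Lambda$ varies continuously. ◊

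**Example 2 (The critical case).** Theorem 1 also decides the case $m=1$. Under (BR$_{\mathcal H}$), the coefficients of $I,\sigma_y,\sigma_z$ in $Z_i$ relax autonomously to $0,0,1$. On the invariant plane $Z_i=\sigma_z+w_i\sigma_x$, we have
$$w_1'=\frac{w_2}{\sqrt{1+w_2^2}}-w_1,\qquad w_2'=\frac{w_1}{\sqrt{1+w_1^2}}-w_2,$$
and $w_1^2+w_2^2$ is a strict Lyapunov function. A cascade of asymptotically stable systems is asymptotically stable, and the three proper subgames have $\alpha_S=0$. So the equilibrium is hereditarily stable.

The game $u_1=u_2=q_1q_2+p_1p_2$ has the same $G$ and $B$. However, all points $Z_1=Z_2=\sigma_z\cos\varphi+\sigma_x\sin\varphi$ are rest points of (BR$_{\mathcal H}$), so hereditary stability fails. Thus no test based on $(G,B)$ alone can settle the case $\Lambda=1$. ◊

The maximum over subgames cannot be dropped, and it is costly to evaluate.

**Proposition 1.** *There are strict equilibria with $\alpha_{\mathcal H}=0$ that are not stable under* (FTQL). *Moreover, given a rational matrix $M$, it is coNP-hard to decide whether the equilibrium $q_i\equiv1$ of* (3) *is consistently asymptotically stable.*

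**The speed of convergence.** For an orbit converging to $X^*$, let
$$\chi=\limsup_{t\to\infty}\frac{\log\|X(t)-X^*\|}{\log t}.$$

**Theorem 3.** *Let $X^*$ be a strict equilibrium with $\Lambda<1$. For all steep regularizers:*

1. *Every orbit with support $S\in\mathfrak S$ that starts close enough to $X^*$ has $\chi\le\alpha_S-1$.*
2. *For every neighborhood of $X^*$, there is a set of initial scores $Y(0)$ of positive Lebesgue measure whose full-rank orbits start in that neighborhood and have $\chi=\alpha_{\mathcal H}-1$.*

The sharp rate for full-rank orbits is therefore $t^{-(1-\alpha_{\mathcal H})+o(1)}$. In particular, (VS) guarantees the rate $t^{-1/2+o(1)}$. By comparison, exponential weights approaches strict equilibria of finite games exponentially fast [6]. The results of this section are proved in Appendix D.

## 6. Concluding remarks

Near a strict quantum equilibrium, the regularizer determines when each direction of the Hilbert space becomes available to a player. The motion within the available directions is governed by best responses. This is why stability depends on all subgames and on no feature of the regularizer. Like the folk theorem of [1], our results concern steep regularizers and continuous time. It would be interesting to know whether $\Lambda<1$ can also replace (VS) under noisy or payoff-based feedback.

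## Appendix A. Regularized and exact best responses

Below, $C$ and the constants in $O(\cdot)$ depend only on the game, the regularizer and $X^*$. The exception is an asymptotic statement along a fixed orbit, where they may also depend on that orbit.

**Lemma A.1.** *If every $Y_i|_{S_i}$ has gap at least $g>0$, then $\|Q^S(Y)-\operatorname{br}^S(Y)\|\le C/g$.*

*Proof.* Consider one player, and put $X=Q^S(Y)$, $P=\operatorname{br}^S(Y)$ and $m=1-\operatorname{tr}[XP]$. Optimality of $X$ gives
$$gm\le\langle Y,P-X\rangle\le h(P)-h(X)\le\max h-\min h.$$
By (1), $X$ commutes with $P$, so $\|X-P\|\le\sqrt2\,m$. ∎

Now let $X^*$ be a strict equilibrium. For $S\in\mathfrak S$ and $Z\in\mathcal B$, the projector $\operatorname{br}_i^S(Z)$ is the top eigenprojector of
$$\Pi_{S_i}(Z_i-v_iI)\Pi_{S_i}-\gamma(I-\Pi_{S_i}).$$
This matrix has gap at least $\gamma/2$ by Weyl's inequality. Hence $\operatorname{br}^S$, $F_S$ and all their $Z$-derivatives are jointly continuous, and so bounded, on the compact set $\mathfrak S\times\mathcal B$.

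The next lemma concerns one player, whose index we omit. Its constants do not depend on the size of the penalty $A$, and $S$ need not contain $\mathbf e$.

**Lemma A.2.** *There is $r_1\in(0,\gamma/4)$ with the following property. Let $\psi\in S$ be a unit vector, and let $A\succeq0$ be an operator on $S$ with $A\psi=0$. Suppose that $\omega:=\|\psi\psi^\dagger-X^*\|\le r_1$ and $\|Z-V^*\|\le r_1$, and put $\kappa=\omega+\|Z-V^*\|$. Then:*

1. *If $A\succeq aI$ on $S\cap\psi^\perp$ with $a\ge0$, the gap of $Z|_S-A$ is at least $a+\gamma/2$.*
2. *The top eigenprojector $P$ of $Z|_S-A$ satisfies $\|P-X^*\|\le C\kappa$.*
3. *Let $T\subseteq S$ be an $A$-invariant subspace containing $\psi$, and let $\eta>0$. If $A\preceq\eta I$ on $T$ and $A\succeq\eta^{-1}I$ on $S\cap T^\perp$, then $\|P-\operatorname{br}^T(Z)\|\le C\eta\kappa$.*
4. *For every subspace $T\ni\psi$ there is a subspace $\tilde T\ni\mathbf e$, independent of $Z$, with $\|\operatorname{br}^T(Z)-\operatorname{br}^{\tilde T}(Z)\|\le C\omega$.*

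*Proof.* Choose the phase of $\psi$ so that $\mathbf e^\dagger\psi\ge0$, which gives $\|\psi-\mathbf e\|\le\omega$. Let $\mu=\psi^\dagger Z\psi$. For small $r_1$, continuity gives $w^\dagger Zw\le\mu-\gamma/2$ for all unit vectors $w\perp\psi$. By the Courant–Fischer theorem,
$$\lambda_1(Z|_S-A)\ge\mu,\qquad\lambda_2(Z|_S-A)\le\mu-\gamma/2-a.\tag{A.1}$$
This proves part 1.

We next use a standard residual bound. If a Hermitian operator $W$ has a simple top eigenvalue with eigenprojector $P_W$, and $\nu\ge\lambda_2(W)+\gamma/2$, then expanding in an eigenbasis gives
$$\|(I-P_W)w\|\le(2/\gamma)\,\|(W-\nu I)w\|\quad\text{for all }w.\tag{A.2}$$
Take $W=Z|_S-A$, $w=\psi$ and $\nu=\mu$. The residual is $\Pi_S(Z-\mu I)\psi=O(\kappa)$. So $P=\phi\phi^\dagger$ for a unit vector $\phi$ with $\phi-\psi=O(\kappa)$, which proves part 2.

For part 3, let $\lambda$ be the eigenvalue belonging to $\phi$. Since $\mu\le\lambda\le\lambda_1(Z)$, we have $\lambda=v+O(\kappa)$, and therefore
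$$A\phi=\Pi_S(Z-\lambda I)\phi=O(\kappa).$$
Write $\phi=\phi_T+\phi_\perp$ with $\phi_T=\Pi_T\phi$. Then
$$\|\phi_\perp\|\le\eta\|A\phi\|=O(\eta\kappa),\qquad A\phi_T=A\Pi_T(\phi-\psi)=O(\eta\kappa).$$
Projecting the eigenvalue equation onto $T$ yields
$$(Z|_T-\lambda I)\phi_T=A\phi_T-\Pi_TZ\phi_\perp=O(\eta\kappa).$$
By (A.1), applied on $T$ with no penalty, $\lambda\ge\mu\ge\lambda_2(Z|_T)+\gamma/2$. So (A.2) gives $(I-\operatorname{br}^T(Z))\phi_T=O(\eta\kappa)$. The same bound then holds with $\phi$ in place of $\phi_T$, and part 3 follows.

For part 4, choose a unitary $U$ with $U\psi=\mathbf e$ and $U-I=O(\omega)$, and let $\tilde T=UT$. Then $\operatorname{br}^T(Z)=U^\dagger\operatorname{br}^{\tilde T}(UZU^\dagger)U$. For small $r_1$ we have $UZU^\dagger\in\mathcal B$, where $\operatorname{br}^{\tilde T}$ is Lipschitz uniformly in $\tilde T$. ∎

## Appendix B. Perturbations of the best-response dynamics

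In this appendix, $X^*$ is hereditarily stable. A *path* is a $C^1$ map $Z:[a,b]\to\mathcal B$. From now on we write $\xi=Z-V^*$. The first part of the next lemma is a uniform version of Malkin's theorem on total stability [17].

**Lemma B.1.**

1. *For every $\varepsilon>0$ there is $\delta_*(\varepsilon)\in(0,\varepsilon]$ such that, for all $S\in\mathfrak S$, every path with $\|\xi(a)\|\le\delta_*(\varepsilon)$ and $\|Z'-F_S(Z)\|\le\delta_*(\varepsilon)$ satisfies $\|\xi\|\le\varepsilon$ throughout.*
2. *There are $r_0,K_0>0$ such that the following holds for all $S\in\mathfrak S$. If a path $Z$ and a solution $\bar Z$ of* (BR$_S$) *agree at $a$ and stay within $r_0$ of $V^*$ on $[a,s]$, then*
$$\|Z(s)-\bar Z(s)\|\le K_0\int_a^se^{(s-u)/2}\,\|Z'(u)-F_S(Z(u))\|\,du.$$

*Proof.* By compactness, it suffices to prove each claim for $S$ near a fixed $S_0\in\mathfrak S$.

For part 1, assume $\varepsilon<\gamma/4$. An asymptotically stable point attracts compact subsets of its basin uniformly. So there are $r\le\varepsilon/2$ and $\ell>0$ such that the orbits of $F_{S_0}$ starting within $r$ of $V^*$ stay within $\varepsilon/2$ of it, and are within $r/2$ of it at time $\ell$.

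By Grönwall's inequality, there is $\delta\in(0,r]$ such that any path starting within $r$ of $V^*$, with $\|Z'-F_{S_0}(Z)\|\le2\delta$, stays within $r/2$ of the corresponding orbit for a time $\ell$. Such a path stays within $\varepsilon$ of $V^*$ and ends within $r$ of it, so the argument can be iterated. This proves the claim for all $S$ with $\sup_{\mathcal B}\|F_S-F_{S_0}\|\le\delta$.

For part 2, Lyapunov stability implies that $DF_{S_0}(V^*)$ has no eigenvalue with positive real part. Hence there is an inner product with $(w,DF_{S_0}(V^*)w)\le\frac14(w,w)$ for all $w$. By continuity, $(w,DF_S(Z)w)\le\frac12(w,w)$ for $(S,Z)$ near $(S_0,V^*)$. Grönwall's inequality for $Z-\bar Z$ in the associated norm gives the claim. ∎

The next lemma controls one epoch. The coefficient of the perturbation need not be small near the ends of the interval, and the conclusion is uniform in the interval's length.

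**Lemma B.2.** *Fix $C_0>0$. For every $\varepsilon>0$ there is $\delta=\Delta(\varepsilon)\in(0,\varepsilon]$ with the following property. If $S\in\mathfrak S$ and a path on $[a,b]$ satisfies $\|\xi(a)\|\le\delta$ and*
$$\|Z'-F_S(Z)\|\le C_0\,e^{-\min\{s-a,\,b-s\}}\,\|\xi\|+\delta,\tag{B.1}$$
*then $\|\xi\|\le\varepsilon$ on $[a,b]$.*

*Proof.* Let $K$ be the sum of $C_0$ and a common Lipschitz constant of the fields $F_S$. Then (B.1) gives the crude bound
$$\|\xi(s+u)\|\le(\|\xi(s)\|+\delta u)\,e^{Ku}.\tag{B.2}$$
Choose constants in the following order:

- $\ell_0>0$ with $4K_0C_0e^{-\ell_0}\le1$;
- $\varepsilon_2=\frac14\min\{r_0,\varepsilon e^{-K\ell_0}\}$, then $\varepsilon_1=\delta_*(\varepsilon_2)$ and $\varepsilon_0=\delta_*(\varepsilon_1)$;
- $\ell\ge\ell_0$ with $C_0e^{-\ell}\gamma/4\le\varepsilon_0/2$;
- $\delta\le\varepsilon_0/2$ with $\delta(1+2\ell)e^{2K\ell}\le\varepsilon_0$ and $4K_0\delta e^{\ell/2}\le\varepsilon_2$.

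If $b-a\le2\ell$, the claim follows from (B.2). Otherwise, we split $[a,b]$ into four pieces.

On $[a,a+\ell]$, (B.2) gives $\|\xi\|\le\varepsilon_0$.

On $[a+\ell,b-\ell]$, the right side of (B.1) is at most $\varepsilon_0$. So $\|\xi\|\le\varepsilon_1$ by Lemma B.1(1).

On $[b-\ell,b-\ell_0]$, compare $Z$ with the solution $\bar Z$ of (BR$_S$) that agrees with it at $b-\ell$. This solution stays within $\varepsilon_2$ of $V^*$. Put $m(s)=\max_{[b-\ell,s]}\|\xi\|$. As long as $m(s)\le r_0$, Lemma B.1(2) gives
$$\begin{aligned}\|\xi(s)\|&\le\varepsilon_2+K_0\int_{b-\ell}^se^{(s-u)/2}\big(C_0e^{u-b}m(s)+\delta\big)\,du\\&\le\varepsilon_2+2K_0C_0e^{-\ell_0}m(s)+2K_0\delta e^{\ell/2}\ \le\ \tfrac32\varepsilon_2+\tfrac12m(s).\end{aligned}$$
Thus $m(s)\le3\varepsilon_2<r_0$, and by continuity this holds on the whole piece.

On $[b-\ell_0,b]$, (B.2) gives $\|\xi\|\le(3\varepsilon_2+\delta\ell_0)e^{K\ell_0}\le4\varepsilon_2e^{K\ell_0}\le\varepsilon$. ∎

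## Appendix C. The exact folk theorem

### Proof of Theorem 1: sufficiency

Let $X^*$ be hereditarily stable. Let $X(0)$ be close to $X^*$, with an arbitrary support $S$. Pure states are stationary, so we may assume that $X(0)$ is not pure.

**Step 1: Splitting the orbit into epochs.** Let $x_i$ be the top eigenvalue of $X_i(0)$, with unit eigenvector $\psi_i$, and set
$$H_i=\theta_i'(x_i)I-\theta_i'(X_i(0)|_{S_i}).$$
This operator on $S_i$ is positive semidefinite with kernel $\mathbb C\psi_i$. List the distinct positive eigenvalues of all the $H_i$ as $g=e^{s_1}<\dots<e^{s_n}$, and note that $n<D:=\sum_id_i$. Put $s_0=-\infty$, $s_{n+1}=+\infty$ and $\omega=\max_i\|\psi_i\psi_i^\dagger-X_i^*\|$. As $X(0)\to X^*$, we have $\omega\to0$ and, by steepness, $g\to\infty$.

With $t=e^s$, define $Z(s)=t^{-1}\int_0^tV(X(u))\,du$. By (1), we may take $Y(t)|_S=tZ|_S-H$. Also,
$$Z'=V(X)-Z,\qquad\lim_{s\to-\infty}Z(s)=V(X(0)).$$
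Let $P(t)$ be the tuple of top eigenprojectors of $Z|_S-H/t$. Whenever $\|\xi\|\le r_1$, Lemma A.2(1) shows that the gaps of $Y(t)|_S$ are at least $g+\gamma t/2$. Lemma A.1 then gives
$$\|X(t)-P(t)\|\le\frac{C}{g+\gamma t/2}.\tag{C.1}$$

For $0\le k\le n$, let $T_i^k$ be the span of the eigenvectors of $H_i$ with eigenvalue at most $e^{s_k}$. For $s_k\le s\le s_{k+1}$, Lemma A.2(3) applies with $A=H/t$, $T=T^k$ and $\eta=e^{-\min\{s-s_k,\,s_{k+1}-s\}}$. Combine it with Lemma A.2(4), (C.1) and the Lipschitz continuity of $V$. We obtain subgames $\tilde T^k\in\mathfrak S$ such that
$$\|Z'-F_{\tilde T^k}(Z)\|\le C_0\,e^{-\min\{s-s_k,\,s_{k+1}-s\}}\|\xi\|+C_0(\omega+1/g)\tag{C.2}$$
on the $k$-th epoch, whenever $\|\xi\|\le r_1$. The constant $C_0$ does not depend on $X(0)$. The bound remains true if the epoch and its endpoints are replaced by a subinterval and its endpoints.

**Step 2: Stability.** Given $\varepsilon\in(0,r_1)$, set $\rho_D=\varepsilon$ and $\rho_k=\Delta(\rho_{k+1})$ for $k=D-1,\dots,0$. Take $X(0)$ so close to $X^*$ that
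$$\|V(X(0))-V^*\|<\rho_0,\qquad C_0(\omega+1/g)\le\rho_0,\qquad\omega+1/g\le\varepsilon.$$
Then $\|\xi\|\le\rho_0$ on some half-line $(-\infty,a]$ with $a<s_1$.

Suppose that $\|\xi\|\le r_1$ on $[a,b]$. Apply Lemma B.2 successively to the intersections of $[a,b]$ with the epochs. This gives $\|\xi\|\le\rho_{k+1}\le\varepsilon$ on the $k$-th intersection. Since $\varepsilon<r_1$, the norm $\|\xi\|$ can never reach $r_1$, and so $\|\xi\|\le\varepsilon$ for all $s$. By (C.1) and Lemma A.2(2), $\|X(t)-X^*\|\le C\varepsilon$ for all $t$. Hence $X^*$ is stable.

**Step 3: Attraction.** Fix $\varepsilon$ so small that the closed $\varepsilon$-ball around $V^*$ lies in the common basin of Definition 1. Let $X(0)$ be as in Step 2, and assume now that it is consistent, so that $S\in\mathfrak S$. Lemma A.2(3) with $T=S$ and $\eta=e^{s_n}/t$, together with (C.1), gives
$$X(t)-\operatorname{br}^S(Z(s))=O(e^{-s}),\qquad Z'-F_S(Z)=O(e^{-s})\qquad(s\to\infty).\tag{C.3}$$
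Given $\varepsilon'>0$, choose $\ell$ such that all orbits of (BR$_S$) from the closed $\varepsilon$-ball are within $\varepsilon'$ of $V^*$ at time $\ell$. By (C.3) and Grönwall's inequality, $Z(s+\ell)$ differs by $o(1)$ from the time-$\ell$ image of $Z(s)$. Thus $\limsup_{s\to\infty}\|\xi(s)\|\le\varepsilon'$. It follows that $Z\to V^*$ and $X(t)\to\operatorname{br}^S(V^*)=X^*$. ∎

### Proof of Theorem 1: necessity

Let $X^*$ be consistently asymptotically stable.

**Step 1: Strictness.** The state $X^*$ is pure by [1, Theorem 2(4)]. That result rests on volume preservation and is unaffected by the remark in Section 4.

Fix a player $i$ and start all opponents at their states in $X^*$. They never move, so $Y_i(t)=Y_i(0)+tV_i^*$. If $X_i(0)$ has full rank and is close to $X_i^*$, then $X_i(t)\to X_i^*$. Dividing the objective that defines $Q^{\mathcal H}$ by $t$ shows that this limit maximizes $\operatorname{tr}[V_i^*X_i]$. Hence $\mathbf e_i$ lies in the top eigenspace $W$ of $V_i^*$.

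If $\dim W\ge2$, start player $i$ instead at a state close to $X_i^*$ with range $W$. This initial state is consistent. It is also stationary by (1), because $V_i^*|_W$ is scalar. This contradicts attraction, so $X^*$ is a strict equilibrium.

**Step 2: Stability in every subgame.** This step uses only that $X^*$ is strict and stable. Let $S\in\mathfrak S$, $Z_0\in\mathcal B$ and $\tau\ge1$. Run (FTQL) in $S$ from $Y(0)=\tau Z_0$, and put
$$Z(s)=\frac{Y(t)}{\tau+t},\qquad\tau+t=\tau e^s.$$
While $Z\in\mathcal B$, (FTQL) is equivalent to
$$Z'=F_S(Z)+R_\tau(s,Z),\qquad R_\tau(s,Z)=V(Q^S(\tau e^sZ))-V(\operatorname{br}^S(Z)).\tag{C.4}$$
The map $R_\tau$ is continuous, and Lemma A.1 gives
$$\|R_\tau(s,Z)\|\le Ce^{-s}/\tau,\qquad\|X(0)-X^*\|\le C(\|Z_0-V^*\|+1/\tau).\tag{C.5}$$

Fix $\varepsilon\in(0,\gamma/4)$. By stability of $X^*$, there is $\delta\in(0,\varepsilon]$, independent of $S$, such that $\|Z_0-V^*\|\le\delta$ and $\tau\ge1/\delta$ imply $\|V(X(t))-V^*\|\le\varepsilon$ for all $t$. Since
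$$\xi(s)=\frac{\tau\,\xi(0)+\int_0^t(V(X(u))-V^*)\,du}{\tau+t},\tag{C.6}$$
we get $\|\xi(s)\|\le\varepsilon$ for all $s\ge0$. As $\tau\to\infty$, the paths $Z$ converge locally uniformly to the orbit of (BR$_S$) from $Z_0$, by (C.5) and Grönwall's inequality. That orbit therefore stays within $\varepsilon$ of $V^*$. So $V^*$ is Lyapunov stable, uniformly in $S$.

**Step 3: A common basin.** We use the Lyapunov–Perron method [18]. By compactness, it suffices to find a common basin for all $S$ near a fixed $S_0\in\mathfrak S$.

Let $A=DF_{S_0}(V^*)$, and choose $\beta\in(0,1)$ such that $A+\beta I$ has no eigenvalue on the imaginary axis. Let $\pi_-$ and $\pi_+$ be its stable and unstable spectral projections, and define
$$\Gamma(u)=\begin{cases}e^{u(A+\beta I)}\pi_-&u\ge0,\\-e^{u(A+\beta I)}\pi_+&u<0.\end{cases}$$
Then $K_1=\int_{\mathbb R}\|\Gamma(u)\|\,du$ is finite. For every bounded continuous $f$, the function $w(s)=\int_0^\infty\Gamma(s-u)f(u)\,du$ solves $w'=(A+\beta I)w+f$ on $[0,\infty)$, and $\|w\|_\infty\le K_1\|f\|_\infty$.

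Choose $r\in(0,\gamma/8)$, a neighborhood of $S_0$, and a large $\tau$, such that the following hold for all $S$ in that neighborhood and all $Z$ with $\|Z-V^*\|\le2r$:

- $\|DF_S(Z)-A\|\le1/(2K_1)$;
- $\|R_\tau(s,Z)\|\le re^{-s}/(2K_1)$ for all $s\ge0$;
- the FTQL orbit of the consistent state $Q^S(\tau Z)$ converges to $X^*$.

This is possible by continuity, (C.5) and the hypothesis on $X^*$.

By Step 2, there is a ball around $V^*$, independent of $S$, from which all orbits of (BR$_S$) stay within $r$ of $V^*$. Let $\bar Z$ be such an orbit. For continuous $w$ with $\|w\|_\infty\le r$, put $Z_w=\bar Z+e^{-\beta s}w$ and
$$f_w(s)=e^{\beta s}\big[F_S(Z_w)-F_S(\bar Z)+R_\tau(s,Z_w)\big]-Aw.$$
The first two conditions give $\|f_w\|_\infty\le r/K_1$. Hence the map
$$w\longmapsto\int_0^\infty\Gamma(\cdot-u)f_w(u)\,du$$
sends the closed convex set $\{\|w\|_\infty\le r\}$ into itself. It is continuous for the topology of locally uniform convergence, by dominated convergence. Its image is uniformly bounded and uniformly Lipschitz, hence relatively compact. The Schauder–Tychonoff theorem provides a fixed point $w$.

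For this $w$, the path $Z_w$ solves (C.4), so it is a rescaled FTQL orbit. By the third condition and (C.6), $Z_w\to V^*$. Since $\|Z_w-\bar Z\|\le re^{-\beta s}$, we conclude that $\bar Z\to V^*$. ∎

## Appendix D. The spectral test and convergence rates

**Lemma D.1.** *If $X^*$ is a strict equilibrium and $S\in\mathfrak S$, the largest real part of an eigenvalue of $DF_S(V^*)$ is $\alpha_S-1$. In particular, $\alpha_S$ is continuous in $S$, so the maximum defining $\Lambda$ exists.*

*Proof.* First-order perturbation of a simple eigenvector gives $D\operatorname{br}^S(V^*)[\xi]=\hat z$, where
$$z=\Phi\xi:=(G|_E)^{-1}\Pi_E(\xi_i\mathbf e_i)_i.$$
Put $\Psi z=DV(X^*)[\hat z]$. Then $DF_S(V^*)+I=\Psi\Phi$ and $J_S=\Phi\Psi$. These two products have the same nonzero eigenvalues. Moreover, $\Psi\Phi$ annihilates the tuple of identity matrices, and $\alpha_S\ge0$. The claim follows. ∎

### Proof of Theorem 2

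*Part 1.* Suppose that $\Lambda<1$, and fix $S_0\in\mathfrak S$. By Lemma D.1, there are an inner product and $c>0$ with $(w,DF_{S_0}(V^*)w)\le-2c\,(w,w)$. The same bound holds with $c$ in place of $2c$ for $(S,Z)$ near $(S_0,V^*)$. This gives a common strict Lyapunov function for all $S$ near $S_0$. By compactness, $X^*$ is hereditarily stable, and Theorem 1 applies.

If $\Lambda>1$, then $V^*$ is linearly unstable under some (BR$_S$). By Step 2 of the necessity proof, $X^*$ is not stable.

*Part 2.* Let $\lambda$ be an eigenvalue of $J_S$. It is also an eigenvalue of the restriction of $J_S$ to some real invariant subspace $W\subseteq E$ of real dimension at most $2$. Let $E_i'$ be the complex span of the $i$-th components of the vectors in $W$. Put $E'=\bigoplus_iE_i'$ and $S_i'=\mathbb C\mathbf e_i\oplus E_i'$, so that $\dim S_i'\le3$.

For $z\in W$, we have $J_Sz\in W\subseteq E'$ and $\Pi_{E'}(Bz-GJ_Sz)=0$. Hence $J_{S'}z=J_Sz$, and $\lambda$ is an eigenvalue of $J_{S'}$.

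*Part 3.* Apply (VS) to small unilateral deviations. By linearity, $\operatorname{tr}[V_i^*(X_i-X_i^*)]<0$ for every $X_i\ne X_i^*$, so $X^*$ is a strict equilibrium. Now let $X_i$ be the pure state spanned by $\mathbf e_i+\varepsilon z_i$, with $z_i\perp\mathbf e_i$. Then
$$\langle V(X),X-X^*\rangle=\varepsilon^2\big(2\operatorname{Re}z^\dagger Bz-z^\dagger Gz\big)+O(\varepsilon^3).$$
So (VS) implies $\operatorname{Re}z^\dagger Bz\le\frac12z^\dagger Gz$. For $z\in E$, we have $\operatorname{Re}z^\dagger GJ_Sz=\operatorname{Re}z^\dagger Bz$. In the inner product $(z,w)=\operatorname{Re}z^\dagger Gw$, this gives $(z,J_Sz)\le\frac12(z,z)$. Therefore $\alpha_S\le1/2$ for all $S$.

*Part 4.* Call a pair (game, $X^*$) *critical* if $X^*$ is a pure Nash equilibrium that either is not strict or has $\Lambda=1$. By the Tarski–Seidenberg theorem, the critical pairs form a semialgebraic set; see [19] for this and for the facts on dimension used below. Let $n$ be the dimension of the space of games, and let $p=2\sum_i(d_i-1)$ be the dimension of the manifold of pure states.

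Fix a pure $X^*$. The games in which each $\mathbf e_i$ is an eigenvector of $V_i^*$ form a linear space $\mathcal L$ of dimension $n-p$. Those in which $X^*$ is a non-strict equilibrium lie in the proper algebraic subset $\{\det G=0\}$ of $\mathcal L$.

Next, write each $U_i$ in a product of orthonormal bases that begin with the vectors $\mathbf e_j$. The matrix $V_i^*$ consists of the entries of $U_i$ in which every opponent has row and column index $1$. The operator $B$ depends only on the remaining entries, and it does so linearly. Multiplying all the remaining entries by $c>0$ therefore leaves $V^*$ unchanged and multiplies $\Lambda$ by $c$. By Fubini's theorem in polar coordinates, $\{\Lambda=1\}$ is a null subset of $\mathcal L$.

Thus the fiber of the critical set over each $X^*$ has dimension less than $n-p$. The critical set has dimension less than $n$, and so does its projection to the space of games. Consider any game outside this null set. Then (a) implies (b) by Theorem 1, and (c) implies (a) by Part 1. Finally, a pure stable state is a Nash equilibrium [1, Theorem 2(3)], so it is strict with $\Lambda\ne1$. Part 1 excludes $\Lambda>1$, so (b) implies (c). ∎

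### Proof of Proposition 1

We reduce from MAX-CUT, in the spirit of the hardness proof for the cut norm [20]. Let $L$ be the Laplacian of a graph on $n$ vertices, and let $k\ge1$ be an integer. Consider (3) with $2n$ players and
$$M=\begin{pmatrix}0&\mathbf 1\mathbf 1^\top\\L/(k-\frac12)&0\end{pmatrix}.$$
Select a principal submatrix by indicator vectors $x,y\in\{0,1\}^n$ for the two groups of players. The product of its two off-diagonal blocks has rank at most one and trace $y^\top Lx/(k-\frac12)$. So the nonzero eigenvalues of the submatrix, if any, are the two square roots of this trace.

Since $L\succeq0$, the Cauchy–Schwarz inequality gives $\max_{x,y}y^\top Lx=\max_xx^\top Lx$. This is the size $c^*$ of a maximum cut. Therefore
$$\Lambda=\sqrt{c^*/(k-\tfrac12)}\ne1.$$
By Theorem 2, the equilibrium is consistently asymptotically stable if $c^*<k$, and it is not stable if $c^*\ge k$. This proves hardness. Since $L\mathbf 1=0$, all these games have $\alpha_{\mathcal H}=0$. A single edge with $k=1$ gives the first claim. ∎

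### Proof of Theorem 3

*Part 1.* By (C.3), we have $\xi'=DF_S(V^*)\xi+O(\|\xi\|^2+e^{-s})$, and $\xi\to0$. Fix $c>\alpha_S-1$, so that $c>-1$. By Lemma D.1, in a suitable Euclidean norm the upper derivative of $|\xi|$ is at most $c|\xi|+O(e^{-s})$ for large $s$. Hence $\xi=O(e^{cs})$. By (C.3) again, $\|X(t)-X^*\|=O(t^c)$.

*Part 2.* It remains to prove $\chi\ge a:=\alpha_{\mathcal H}-1$ on a set of positive measure.

**Case 1: $\alpha_{\mathcal H}>0$.** Use the rescaling (C.4) with $S=\mathcal H$, and let $A=DF_{\mathcal H}(V^*)$. Then
$$\xi'=A\xi+\rho,\qquad\|\rho\|\le C(\|\xi\|^2+e^{-s}/\tau).$$
Write $\xi=\xi_++\xi_-$, where $\xi_+$ lies in the spectral subspace of $A$ for the eigenvalues with real part $a$, and $\xi_-$ lies in the complementary one. Choose $c\in(-1,a)$ larger than all the other real parts. There are $\epsilon\in(0,1+c)$ and an inner product, making the splitting orthogonal, with
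$$(\xi_+,A\xi_+)\ge(c+\epsilon)|\xi_+|^2,\qquad(\xi_-,A\xi_-)\le(c-\epsilon)|\xi_-|^2.$$
Put $\nu=e^{-s}/\sqrt\tau$ and $q=|\xi_+|^2-|\xi_-|^2-\nu^2$. Then
$$\tfrac12q'-cq\ge\epsilon(|\xi|^2+\nu^2)-C|\xi|^3-C|\xi|\nu/\sqrt\tau.$$
Take $Z_0$ close to $V^*$ and $\tau$ large. Then $X(0)$ lies in the prescribed neighborhood, and by (C.6), $\xi$ stays small and tends to $0$. So the right side is nonnegative for all $s\ge0$. For large $\tau$, the condition $q(0)>0$ holds on a nonempty open set of such $Z_0$.

On this set, $q(s)\ge q(0)e^{2cs}$. Hence $|\xi_+|\ge|\xi_-|$ and $|\xi_+|\ge\sqrt{q(0)}\,e^{cs}$. It follows that $\rho=o(|\xi_+|)$, so $\xi_+'=A\xi_++o(|\xi_+|)$. All eigenvalues of $A$ on this subspace have real part $a$, so $s^{-1}\log|\xi_+|\to a$. If $\chi<a$, then (C.6) would give $\xi=O(e^{a's})$ for some $a'\in(-1,a)$, a contradiction.

**Case 2: $\alpha_{\mathcal H}=0$.** We show that the initial scores with $\chi<-1$ form a null set. This suffices, because the scores mapped by $Q^{\mathcal H}$ into an open neighborhood of $X^*$ form a nonempty open set.

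Suppose otherwise. By countable subadditivity, there are $K,\epsilon>0$ and a bounded set $\Omega$ of initial scores, of positive measure, on which
$$\|X(t)-X^*\|\le K(1+t)^{-1-\epsilon}\quad\text{for all }t\ge0.$$
This bound is integrable, so $Y(t)-tV^*$ is bounded uniformly in $t$ and over $\Omega$. Since $Y_i(t)$ commutes with $X_i(t)$, and $V_i^*$ commutes with $X_i^*$,
$$[Y_i(t)-tV_i^*,\,X_i^*]=[Y_i(t),\,X_i^*-X_i(t)]=O(t^{-\epsilon})$$
uniformly over $\Omega$. So the time-$t$ image of $\Omega$, translated by $-tV^*$, lies in a fixed bounded set and within $O(t^{-\epsilon})$ of a proper linear subspace. Its volume therefore tends to zero. But the flow of (FTQL) on scores preserves Lebesgue measure [1, Proposition 2], a contradiction. ∎
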